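# Rescaled Gauss–Southwell Rules for Reversible Markov Chains: the Square Root Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Southwell–Dirichlet heuristic computes a stationary distribution $\pi$ by updating the state whose residual, divided by $\sqrt{\pi_i}$, is largest. We determine the effect of dividing by $\pi_i^\alpha$ instead, for every $0\le\alpha\le1$. Consider reversible chains with $n\ge16$ states and Poincaré constant at least $\mu$, where $\mu\le1/8$. The worst-case number of updates per digit of accuracy is infinite for $\alpha=0$. It has order $n^{1/\alpha-1}/\mu$ for $0<\alpha\le1/2$, order $n/\mu$ for $1/2\le\alpha<1$, and order $n^2/\mu$ for $\alpha=1$. When an update costs the degree $d_i$, dividing by $\pi_i^\alpha d_i^\gamma$ is within a constant factor of lazy power iteration on all reversible chains if and only if $\alpha+\gamma=1$ and $1/2\le\alpha<1$.

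## 1 Introduction

The Red Light Green Light (RLGL) algorithm [2] solves $\pi P=\pi$ by correcting an estimate $x_t$ with selected entries of the residual $r_t=x_t(P-I)$. Its speed depends on how these entries are selected.

Avrachenkov, Gregoris and Litvak [1] showed that on a reversible chain RLGL is coordinate descent for the Dirichlet energy. This led them to the Gauss–Southwell–Dirichlet rule (GSD), which maximizes $|r_{t,i}|/\sqrt{\pi_i}$, and to GSD-deg, which maximizes $|r_{t,i}|/\sqrt{\pi_id_i}$. Their analysis gives $O(n/\mu)$ updates per digit for GSD, where $\mu$ is the Poincaré constant. In their experiments the square root beats both the unscaled rule of [2] and the rescaling by $\pi_i$, which they attribute to McSherry [3]. The best performer is GSD-deg. It is natural to ask how large these advantages can be, and whether another rescaling has a better guarantee.

The closest earlier results are upper bounds. For chains without self-loops, GSD is the Gauss–Southwell–Lipschitz rule of Nutini et al. [4], which is optimal for a single step. Frommer and Szyld [5, Theorem 2], following Griebel and Oswald [6], bound the rate for arbitrary weights on positive definite systems, and observe that square-root weights optimize their bound. For the weights $\pi_i^\alpha$, this one-step energy argument loses a factor $(\pi_{\max}/\pi_{\min})^{|2\alpha-1|}$, which cannot be bounded in terms of $n$ and $\mu$. The weighted $\ell_1$ analysis of [5, Theorem 4] requires a nonsingular system. These results do not decide which losses are real.

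**Contributions.** We consider irreducible reversible chains, with self-loops allowed, and exponents $0\le\alpha\le1$.

1. **The worst case for every exponent.** For $n\ge16$ and $\mu\le1/8$, the worst-case number of updates per digit is as follows, up to constants depending only on $\alpha$ (Theorem 2).

   | $\alpha=0$ | $0<\alpha\le\frac12$ | $\frac12\le\alpha<1$ | $\alpha=1$ |
   |:-:|:-:|:-:|:-:|
   | $\infty$ | $n^{1/\alpha-1}/\mu$ | $n/\mu$ | $n^2/\mu$ |

   Thus no exponent improves the order of the guarantee in [1], and every exponent below $1/2$ destroys it. The guarantee does extend to $1/2<\alpha<1$.

2. **The worst case for edge cost.** The rescaling $\pi_i^\alpha d_i^\gamma$ is uniformly competitive with lazy power iteration exactly when $\alpha+\gamma=1$ and $1/2\le\alpha<1$ (Theorem 3). GSD-deg is the endpoint of this segment. GSD itself can be slower by a factor of order $n$.

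3. **Explicit slow instances.** The unscaled rule and the Theta heuristic of [2] can be arbitrarily slow on seven states with $\mu=1$. Even on unweighted graphs with $\mu\ge1/2$, the unscaled rule can need order $n$ times as many updates as GSD.

Theorems 2 and 3 also hold when the unknown $\pi$ is replaced by the current iterate, as it is in practice.

**Outline of the paper.** Section 2 defines the rules and their cost. Section 3 constructs the slow chains, and Section 4 proves the matching upper bounds. Section 5 derives the consequences for the heuristics of [1]. Two longer computations are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and conventions

Let $P$ be an irreducible reversible transition matrix on $n\ge2$ states. Write $L=I-P$ and $\mu=1-\lambda_2(P)$. Inner products and norms of functions are taken in $L^p(\pi)$, and $\pi(f)=\sum_i\pi_if(i)$. The Dirichlet form is
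$$\mathcal E(f,g)=\langle f,Lg\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}(f(i)-f(j))(g(i)-g(j)),\qquad \mathcal E(f)=\mathcal E(f,f).$$
The spectral theorem gives
$$\mu\operatorname{Var}_\pi(f)\le\mathcal E(f),\qquad \mu\,\mathcal E(f)\le\|Lf\|_2^2\le2\mathcal E(f).\tag{1}$$
If $f$ vanishes on a set of measure at least $1/2$, then $\pi(f)^2\le\frac12\|f\|_2^2$ by Cauchy–Schwarz. Hence
$$\|f\|_2^2\le 2\mathcal E(f)/\mu.\tag{2}$$

### 2.2 RLGL as averaging

Starting from a positive row vector $x_0$, RLGL selects a state $i_t$ and sets $x_{t+1}=x_t+r_{t,i_t}e_{i_t}$. The residual at $i_t$ is thereby redistributed according to row $i_t$ of $P$. The entries of $r_t$ always sum to zero.

Put $h_t(i)=x_{t,i}/\pi_i$ and $\rho_t(i)=r_{t,i}/\pi_i$. By reversibility $\rho_t=-Lh_t$, and $\|\rho_t\|_1=\sum_i|r_{t,i}|$. An update replaces $h_t(i_t)$ by $(Ph_t)(i_t)$, which is the averaging step of the DeGroot dynamics [7]. In particular, $\max h_t$ never increases and $\min h_t$ never decreases.

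Let $\Delta_t=\rho_t(i_t)$, and let $1_i$ be the indicator of $i$. Then
$$\rho_{t+1}=R_{i_t}\rho_t,\qquad\text{where }R_if=f-f(i)L1_i,$$
and expanding the quadratic form gives
$$\mathcal E(h_{t+1})=\mathcal E(h_t)-(1+P_{i_ti_t})\,\pi_{i_t}\Delta_t^2.\tag{3}$$
The function $R_if$ equals $P_{ii}f(i)$ at $i$, and $f(j)+P_{ji}f(i)$ at $j\ne i$. Therefore
$$|R_if|\le|f|-|f(i)|L1_i\quad\text{pointwise},\qquad\text{and so}\qquad\|R_if\|_1\le\|f\|_1.\tag{4}$$

### 2.3 Greedy rules and their cost

Updating state $i$ costs $d_i\ge1$, and we put $D=\sum_id_i$. In the *unit cost* model $d_i=1$ and $D=n$. In the *edge cost* model of [1], $d_i=|\{j:P_{ij}>0\}|$ and $D=|E|$.

Given positive weights $w_i$, write $w(S)=\sum_{i\in S}w_i$. The *score* of state $i$ is $|r_{t,i}|/w_i$, and $s_t$ is the largest score. A run is *$b$-greedy* if it always selects a state with score at least $bs_t$.

The *rule $(\alpha,\gamma)$* uses the weights $w_i=\pi_i^\alpha d_i^\gamma$. Its *exact version* selects a state of largest score. Its *proxy version* maximizes $|r_{t,i}|/(x_{t,i}^\alpha d_i^\gamma)$, which is the score divided by $h_t(i)^\alpha$. Ties are broken arbitrarily.

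Let $T(\ell)$ be the total cost incurred until $\|\rho_t\|_1\le e^{-\ell}\|\rho_0\|_1$ first holds. The *cost per digit* is
$$\tau=\limsup_{\ell\to\infty}T(\ell)/\ell.$$
It does not depend on the norm used for the residual. Power iteration with $(I+P)/2$ has worst-case cost per digit of order $D/\mu$.

**Lemma 1.** *Every $b$-greedy run with $b>0$ has $s_t\to0$, and $h_t$ tends to a positive constant. A proxy run is $(\min h_0/\max h_0)^\alpha$-greedy. For every $b<1$, it is $b$-greedy from some time on.*

*Proof.* By (3), $\Delta_t\to0$, so $s_t\to0$ and $Lh_t\to0$. Hence $\max h_t-\min h_t\to0$, and the monotonicity of the two extremes gives the limit. A proxy step is $(\min h_t/\max h_t)^\alpha$-greedy, and this ratio increases to $1$. ∎

We also record the energy bound from [1, Theorem 4]. If a run is $b$-greedy for the weights $\sqrt{\pi_i}$, then $\pi_{i_t}\Delta_t^2\ge b^2\|\rho_t\|_2^2/n$. By (1) and (3), in unit cost,
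$$\tau\le 2n/(b^2\mu).\tag{5}$$

## 3 Lower Bounds

### 3.1 Traps

For small $\alpha$, negative residual can be spread over many light states that are never selected. The positive residual then circulates among a few heavy states until it leaks out.

**Definition 1.** A reversible chain is a *trap with leak* $\varepsilon\in(0,\frac12]$ if its states split into sets $A$ and $F$, on each of which $\pi$ is constant, and $P_{ij}=\varepsilon/|F|$ for all $i\in A$, $j\in F$. A start is *layered* if $h_0$ is constant on each set and larger on $F$.

**Lemma 2.** *Take a trap with a layered start, and let $M_t=\sum_{i\in A}r_{t,i}$. As long as only states of $A$ are updated,*
$$r_{t,i}\ge0\ \ (i\in A),\qquad r_{t,j}=-M_t/|F|\ \ (j\in F),\qquad M_{t+1}=M_t-\varepsilon r_{t,i_t}.$$
*Suppose the weights are constant on $F$ and $w(A)<w(F)$. Then neither version of the greedy rule ever updates $F$, and both need at least $1/(2\varepsilon)$ updates per digit.*

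*Proof.* Initially the residual is positive on $A$ and, by reversibility, constant on $F$. An update in $A$ redistributes a nonnegative amount, of which each state of $F$ receives the fraction $\varepsilon/|F|$. This proves the displayed statements.

Some state of $A$ has score at least $M_t/w(A)$, while all states of $F$ have score $M_t/w(F)$. So the exact rule selects a state of $A$. The proxy rule does too, because $h_t$ attains its maximum on all of $F$. Finally, $\|\rho_t\|_1=2M_t\ge2(1-\varepsilon)^tM_0\ge2e^{-2\varepsilon t}M_0$. ∎

Our traps have the following form. Let $W$ be a symmetric irreducible stochastic matrix on a set $A$ of size $k$. Let $|F|=m$, and let $J$ denote all-ones blocks. Define
$$P=\begin{pmatrix}(1-\varepsilon)W&\frac{\varepsilon}{m}J\\[2pt] \frac1kJ&0\end{pmatrix},\qquad \pi_A=\frac1{k(1+\varepsilon)},\qquad\pi_F=\frac{\varepsilon}{m(1+\varepsilon)},\tag{6}$$
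where $\pi_A,\pi_F$ are the stationary probabilities of single states. The eigenvalues are $1$, $-\varepsilon$, zero with multiplicity $m-1$, and $(1-\varepsilon)\lambda_j(W)$ for $j\ge2$.

The *triangle trap* is the case where $W$ is the random walk on a triangle and $m\ge4$. It has no self-loops and $\mu=1$. Power iteration contracts the error by a factor of at most $1/2$ per step. The uniform start is layered.

**Proposition 1.** *In unit cost, the following hold for both versions of the rule with exponent $\alpha$, from the uniform start.*

*(a) For $\alpha=0$ and each $n\ge7$, $\tau$ is unbounded over triangle traps. The same holds for the Theta heuristic.*

*(b) For $0<\alpha\le1/2$, $n\ge16$ and $0<\mu\le1$, some $n$-state reversible chain with Poincaré constant $\mu$ has*
$$\tau\ge\frac1{4\mu}\Big(\frac{n-3}3\Big)^{1/\alpha-1}.$$

*Proof.* In the triangle trap, $m=n-3$ and $w(A)/w(F)=(3/m)^{1-\alpha}\varepsilon^{-\alpha}$.

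(a) For $\alpha=0$ this ratio is below $1$ for every $\varepsilon$. Apply Lemma 2 and let $\varepsilon\to0$.

Theta updates a state only if its absolute residual reaches a threshold. The threshold is a power mean, of order at least one, of the absolute residuals at the current or an earlier time. It is therefore at least $2M_t/n>M_t/m$, so Theta never updates $F$ either.

(b) Take $\varepsilon=2(3/m)^{1/\alpha-1}\le1/2$, so that the ratio is $2^{-\alpha}<1$. The chain $(1-\mu)I+\mu P$ has the same $\pi$ and Poincaré constant $\mu$. It is a trap with leak $\mu\varepsilon$, and Lemma 2 applies. ∎

### 3.2 An unweighted graph

Trapping does not require extreme transition probabilities.

**Proposition 2.** *Attach two leaves to each vertex of a clique of size $k\ge5$, so that $n=3k$. For the simple random walk on this graph, started from the uniform vector, the unscaled rule needs at least $k(k-1)/4$ updates per digit. GSD needs at most $4n$.*

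*Proof.* The eigenvalues are $1$, $0$, $-2/(k+1)$ and the roots of $(k+1)\lambda^2+\lambda-2=0$. Hence $\mu\ge1/2$, and (5) gives the bound for GSD.

Suppose no leaf has been updated. Let $u_i>0$ be the common value of $h$ on the leaves minus its value at clique vertex $i$. Scale so that initially all $u_i=1$. Up to a common factor, the residual is $(k+2)u_i-\sum_ju_j$ at vertex $i$ and $-u_i$ at each of its leaves. The clique residuals start positive and stay nonnegative, and the largest is at least $2\max_ju_j$. The rule therefore selects a clique vertex with largest $u_i$, and replaces $u_i$ by $\frac1{k+1}\sum_{j\ne i}u_j$.

Let $\zeta=e^{-4/(k(k-1))}$. Then $\sum_{j=1}^{k-1}\zeta^{-j}\ge k+1$, by $e^x\ge1+x$. We claim that at time $t$ the $j$th largest $u$-value is at least $\zeta^{t+j}$. This holds at $t=0$. In an update the largest value is removed, and the new value is at least
$$\frac1{k+1}\sum_{j=2}^k\zeta^{t+j}\ge\zeta^{t+k+1}.$$
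The claim follows by induction, and it gives $\tau\ge1/\log(1/\zeta)$. ∎

The order $n^2$ is tight for unweighted graphs with $\mu\ge1/2$. On such graphs $\pi_{\max}/\pi_{\min}\le n$, so (5) applies to the unscaled rule with $b^2=1/n$.

### 3.3 A slow path

At $\alpha=1$ the obstruction is the opposite one: the rule spends too much effort on light states.

**Proposition 3.** *Let $0<\alpha\le1$, $n\ge3$ and $0<\mu\le1/8$. There are an $n$-state birth-and-death chain, with self-loops and Poincaré constant at least $\mu$, and a positive start, for which both versions of the rule with weights $\pi_i^\alpha$ satisfy, in unit cost,*
$$\tau\ge\frac{n-1}{8\mu},\qquad\text{and}\qquad\tau\ge\frac{n(n-1)}{134\,\mu}\quad\text{if }\alpha=1.$$

*Proof.* Put $\delta=2\mu\le1/4$. On $\{0,\dots,n-1\}$ let $P_{i,i-1}=\delta$ and $P_{i,i+1}=\delta\varepsilon$ whenever these states exist, and put the remaining mass on the diagonal. Then $\pi_i\propto\varepsilon^i$. We take $\varepsilon>0$ sufficiently small in terms of $n,\mu,\alpha$. As $\varepsilon\to0$, $P$ tends to a triangular matrix with diagonal $(1,1-\delta,\dots,1-\delta)$. Its Poincaré constant thus tends to $2\mu$.

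Choose $h_0$ with $\rho_0(i)=1$ for all $i\ge1$. Add a constant so that $h_0>0$ and $\max h_0\le(1+\varepsilon)\min h_0$. Both versions are then $(1+\varepsilon)^{-1}$-greedy.

Until state $0$ is updated, all other residuals are positive. If their largest score is $s$, the score of state $0$ is
$$\pi_0^{-\alpha}\sum_{i\ge1}r_{t,i}\le s\sum_{i\ge1}\varepsilon^{i\alpha}\le s/2.$$
So state $0$ is never updated.

An update at $i\ge1$ multiplies $\rho(i)$ by $P_{ii}\ge1-2\delta\ge e^{-4\delta}$ and decreases no other entry. By time $t$, some $i\ge1$ has been updated at most $t/(n-1)$ times. For this state $\rho_t(i)\ge e^{-4\delta t/(n-1)}$, which proves the first bound. The second is proved in Appendix A. ∎

## 4 Matching Upper Bounds

**Theorem 1.** *Let $P$ be irreducible and reversible, let $0<\alpha\le1$, and let $d_i\ge1$ be arbitrary costs. Consider a $\frac12$-greedy run for the weights $w_i=\pi_i^\alpha d_i^{1-\alpha}$. Starting at any time, the largest score falls to half its value or less after updates of total cost at most*
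$$\frac{9\cdot200^{1/\alpha}}{\alpha(1-\alpha)}\cdot\frac{D^{\max\{1,\,1/\alpha-1\}}}{\mu}\quad\text{if }\alpha<1,\qquad\qquad\frac{24\,nD}{\mu}\quad\text{if }\alpha=1.$$

For $\alpha\ne1/2$, one update may remove an arbitrarily small fraction of the energy. We therefore study the total movement at each state. Following the terminology for sandpiles [8], we call it the odometer.

Throughout this section, start at time $0$ and scale so that $s_0=1$. Fix any $T$ such that $s_t>1/2$ for all $t<T$. Define
$$\theta(i)=\frac{w_i}{\pi_i}=\Big(\frac{d_i}{\pi_i}\Big)^{1-\alpha},\qquad\Lambda=\sum_iw_i,\qquad U(i)=\sum_{t<T:\ i_t=i}|\Delta_t|.$$
Then $|\rho_0|\le\theta$, and $|\Delta_t|\ge\theta(i_t)/4$ for $t<T$. Consequently,
$$\sum_{t<T}d_{i_t}\le4\sum_i\frac{d_iU(i)}{\theta(i)},\qquad\sum_{t<T:\ i_t\in H}\pi_{i_t}\Delta_t^2\ge\frac14\sum_{i\in H}w_iU(i)\quad\text{for every set }H.\tag{7}$$
Summing the pointwise inequality in (4) gives $0\le|\rho_T|\le|\rho_0|-LU$. Hence
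$$LU\le\theta.\tag{8}$$
Let $a$ be a median of $U$ under $\pi$, and put $f=(U-a)_+$.

### 4.1 The odometer is close to its median

**Lemma 3.** *Let $\alpha<1$ and $p=1/(1-\alpha)$. Then*
$$\|f\|_p\le\frac{D^{1-\alpha}}{2\alpha(1-\alpha)\mu},\qquad\text{and, if }a>0,\qquad\pi(U\le a/2)\le\frac{8\Lambda}{\mu a}.$$

*Proof.* We use the Stroock–Varopoulos inequality (see [9]): for $u,v\ge0$,
$$(u^{p-1}-v^{p-1})(u-v)\ge\frac{4(p-1)}{p^2}(u^{p/2}-v^{p/2})^2.$$
It follows by applying Cauchy–Schwarz to $\int_v^ux^{p/2-1}dx$. The constant equals $4\alpha(1-\alpha)$.

Since $f$ is a nondecreasing $1$-Lipschitz function of $U$, comparing the Dirichlet forms term by term gives $\mathcal E(f^{p-1},f)\le\mathcal E(f^{p-1},U)$. By (2) and (8),
$$2\alpha(1-\alpha)\mu\|f\|_p^p\le4\alpha(1-\alpha)\mathcal E(f^{p/2})\le\mathcal E(f^{p-1},U)\le\langle f^{p-1},\theta\rangle\le\|f\|_p^{p-1}\|\theta\|_p.$$
As $\|\theta\|_p=D^{1-\alpha}$, the first bound follows. In the same way,
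$$\mathcal E((a-U)_+)=\mathcal E(U\wedge a)\le\mathcal E(U\wedge a,U)\le a\,\pi(\theta)=a\Lambda.$$
By (2), $\frac{a^2}4\pi(U\le a/2)\le2a\Lambda/\mu$. ∎

### 4.2 A localized energy inequality

Inequality (8) is unchanged when a constant is added to $U$, so it cannot bound $a$. The total energy is also insufficient, because for $\alpha<1/2$ it can be dominated by a few very light states. The next lemma charges such states only for their $\ell_1$ residual. It holds for any sequence of updates.

**Lemma 4.** *For every nonempty set $H$,*
$$\sum_{t<T:\ i_t\in H}\pi_{i_t}\Delta_t^2\le\frac{\|\rho_01_H\|_2^2}{\mu}+4\Big(\max_HU\Big)\|\rho_01_{H^c}\|_1.$$

*Proof.* We separate the part of the residual that has not yet visited $H$. Define
$$\varphi_0=\rho_01_{H^c},\qquad\varphi_{t+1}=1_{H^c}R_{i_t}\varphi_t,\qquad g_t=1_HR_{i_t}\varphi_t.$$
By (4), $\|\varphi_{t+1}\|_1+\|g_t\|_1\le\|\varphi_t\|_1$. Thus $\sum_t\|g_t\|_1\le\|\varphi_0\|_1$.

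The remainder $\psi_t=\rho_t-\varphi_t$ satisfies $\psi_0=\rho_01_H$ and $\psi_{t+1}=R_{i_t}\psi_t+g_t$. Put $\sigma_t=\psi_t(i_t)$ and $v_t=\sum_{u<t}\sigma_u1_{i_u}$. Then
$$Lv_t=\psi_0+\sum_{u<t}g_u-\psi_t,$$
and therefore
$$\mathcal E(v_{t+1})-\mathcal E(v_t)=2\Big\langle v_{t+1}-v_t,\ \psi_0+\sum_{u<t}g_u\Big\rangle-(1+P_{i_ti_t})\pi_{i_t}\sigma_t^2.$$
Summing over $t<T$ yields
$$\sum_{t<T}\pi_{i_t}\sigma_t^2\le2\langle v_T,\psi_0\rangle-\mathcal E(v_T)+2\sum_{u<T}\langle v_T-v_{u+1},g_u\rangle.\tag{9}$$
If $i_t\in H$, then $\sigma_t=\Delta_t$. Hence $|v_T-v_u|\le U$ on $H$ for all $u\le T$. Each $g_u$ is supported on $H$, so the last term of (9) is at most $2(\max_HU)\|\varphi_0\|_1$.

Let $c$ be the $\pi$-weighted average of $v_T$ over $H$. Then $|c|\le\max_HU$ and
$$\|(v_T-c)1_H\|_2^2\le\operatorname{Var}_\pi(v_T)\le\mathcal E(v_T)/\mu.$$
Also $|\pi(\psi_0)|\le\|\varphi_0\|_1$, because $\pi(\rho_0)=0$. It follows that
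$$\begin{aligned}2\langle v_T,\psi_0\rangle-\mathcal E(v_T)&\le2\|\psi_0\|_2\sqrt{\mathcal E(v_T)/\mu}-\mathcal E(v_T)+2|c|\,\|\varphi_0\|_1\\&\le\|\psi_0\|_2^2/\mu+2\Big(\max_HU\Big)\|\varphi_0\|_1.\end{aligned}$$
Substituting in (9) proves the lemma. ∎

### 4.3 Proof of Theorem 1

**The case $\alpha<1$.** Set
$$q=\frac1\alpha-1,\qquad\Theta=(D/\Lambda)^q,\qquad\eta=\frac1{200},\qquad K_0=\frac{2\eta^{-1/\alpha}}{\alpha(1-\alpha)}\ge8\eta^{-1/\alpha}.$$
Write $a=K\Theta/\mu$. We claim that $K<K_0$. Suppose instead that $K\ge K_0$.

Hölder's inequality gives $w(S)\le\pi(S)^\alpha D^{1-\alpha}$ for every set $S$. Combine this with Lemma 3, Markov's inequality and $p\alpha=1/q$. We obtain
$$w(U\le a/2)\le(8/K)^\alpha\Lambda\le\eta\Lambda,$$
$$w(U>2a)\le D^{1-\alpha}(\|f\|_p/a)^{1/q}\le(2\alpha(1-\alpha)K)^{-1/q}\Lambda\le\eta\Lambda.$$
Put $\theta_*=\eta^{-q}\Theta$. Since $w_i=d_i\theta(i)^{-1/q}$, we also have
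$$w(\theta>\theta_*)\le D\theta_*^{-1/q}=\eta\Lambda.$$

Apply Lemma 4 to $H=\{U\le2a,\ \theta\le\theta_*\}$. By (7) and the three estimates above, its left side is at least $\frac a8(1-3\eta)\Lambda$. On its right side,
$$\frac{\|\rho_01_H\|_2^2}\mu\le\frac{\theta_*\Lambda}\mu=\frac{\eta^{-q}a\Lambda}K\le\frac{\eta a\Lambda}8,\qquad\|\rho_01_{H^c}\|_1\le w(H^c)\le2\eta\Lambda.$$
Thus $\frac18(1-3\eta)\le\frac\eta8+16\eta$, that is, $\eta\ge1/132$. This contradiction proves the claim.

It remains to insert $U\le a+f$ into (7). We have
$$d_i/\theta(i)=\pi_i\theta(i)^{p-1}=w_i^qd_i^{1-q}.$$
The first expression, Hölder's inequality and Lemma 3 give
$$\sum_i\frac{d_if(i)}{\theta(i)}\le D^\alpha\|f\|_p\le\frac D{2\alpha(1-\alpha)\mu}.$$
The second expression gives
$$\sum_i\frac{d_i}{\theta(i)}\le\begin{cases}\Lambda^q,&q\ge1\quad(\text{since }d_i\ge1),\\ \Lambda^qD^{1-q},&q\le1\quad(\text{by Hölder's inequality}).\end{cases}$$
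This is where the exponent $1/2$ enters. The total cost is at most
$$\frac{4K_0D^{\max\{1,q\}}}\mu+\frac{2D}{\alpha(1-\alpha)\mu},$$
which is within the stated bound.

**The case $\alpha=1$.** Here $\theta\equiv1$. Lemma 4 with $H$ equal to the whole state space gives, by (7), $\pi(U)\le4/\mu$. Hence $a\le8/\mu$.

Let $S=\{U>a\}$. If $S$ is nonempty, put $G=(I-P_{SS})^{-1}\ge0$. We have $f\ge U-a$, with equality on $S$, so $Lf\le LU\le1$ on $S$. As $f$ vanishes off $S$, this yields $f(i)\le\sum_{j\in S}G_{ij}$.

The entry $G_{ij}$ is the expected number of visits to $j$ from $i$ before leaving $S$, so $G_{ij}\le G_{jj}$. By (2), every eigenvalue of $G$ is at most $2/\mu$. Thus $f\le\operatorname{tr}G\le2n/\mu$. By (7), the cost is at most $4D(8+2n)/\mu\le24nD/\mu$. ∎

## 5 Consequences for the Heuristics

### 5.1 Number of updates

Let $N_\alpha(n,\mu)$ be the supremum of $\tau$ in unit cost for the weights $\pi_i^\alpha$. The supremum is over irreducible reversible $n$-state chains with Poincaré constant at least $\mu$, positive starts, and tie-breaking choices.

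**Theorem 2.** *Let $n\ge16$ and $0<\mu\le1/8$. For either version of the rule, $N_0(n,\mu)=\infty$ and*
$$N_\alpha(n,\mu)\asymp\begin{cases}n^{1/\alpha-1}/\mu,&0<\alpha\le1/2,\\ n/\mu,&1/2\le\alpha<1,\\ n^2/\mu,&\alpha=1.\end{cases}$$
*The implied constants depend only on $\alpha$. The lower bounds hold for every way of breaking ties.*

*Proof.* The lower bounds are Propositions 1 and 3. By Lemma 1, both versions are eventually $\frac12$-greedy. Moreover, $s_t\min_iw_i\le\|\rho_t\|_1\le s_t\Lambda$. Repeated application of Theorem 1 therefore bounds $\tau$ by the halving cost divided by $\log2$. ∎

### 5.2 Edge cost

**Theorem 3.** *Let $0\le\alpha\le1$ and $\gamma\in\mathbb R$, and use edge cost. For either version of the rule $(\alpha,\gamma)$, the following are equivalent.*

*(i) There is a constant $C$ such that $\tau\le C|E|/\mu$ for all irreducible reversible chains, positive starts, and tie-breaking choices.*

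*(ii) $\alpha+\gamma=1$ and $1/2\le\alpha<1$.*

*For GSD, which is the rule $(\frac12,0)$, one always has $\tau\le2n|E|/\mu$. For each $n\ge11$, some triangle trap on $n$ states has $\tau\ge(n-3)|E|/48$.*

*Proof.* Lemma 1 and Theorem 1 show that (ii) implies (i). If (ii) fails, one of the following four cases applies.

*Case $\alpha<1/2$.* Replace the triangle trap $P$ by $\frac12(P+\mathbf1^\top\pi)$. This is a trap with the same $\pi$, with $\mu=1$, and with leak at most $\varepsilon$. All degrees equal $n$, so $\gamma$ has no effect. When $w(A)<w(F)$, Lemma 2 gives $\tau/|E|\ge1/(2n\varepsilon)$. With the choices of $\varepsilon$ in Proposition 1, this is unbounded.

*Case $\alpha+\gamma<1$.* In the triangle trap the degrees are $m+2$ on $A$ and $3$ on $F$. For fixed $\varepsilon$,
$$\frac{w(A)}{w(F)}=\varepsilon^{-\alpha}\Big(\frac3m\Big)^{1-\alpha}\Big(\frac{m+2}3\Big)^\gamma\longrightarrow0\qquad(m\to\infty).$$
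Each update in $A$ costs at least $|E|/6$. So $\tau\ge|E|/(12\varepsilon)$ for large $m$, and $\varepsilon$ is arbitrary.

*Case $\alpha+\gamma>1$.* There is a constant $\mu_0\in(0,1]$ and there are arbitrarily large cubic graphs whose random walks have Poincaré constant at least $\mu_0$ (see [10]). Take such a walk as $W$ in (6), with $m=1$ and $\varepsilon\le\mu_0/16$. Then $\mu\ge\mu_0$, the degrees are $4$ on $A$ and $k$ on $F$, and $|E|=5k$. For fixed $\varepsilon$,
$$w(A)/w(F)=\varepsilon^{-\alpha}k^{1-\alpha}(4/k)^\gamma\longrightarrow0\qquad(k\to\infty).$$
By Lemma 2, for large $k$ only $A$ is updated. Lemma 5 in Appendix B then gives at least $\mu_0k/(48\varepsilon)$ updates per digit. Hence $\tau\mu/|E|\ge\mu_0^2/(60\varepsilon)$, which is unbounded.

*Case $(\alpha,\gamma)=(1,0)$.* The chain of Proposition 3 has $|E|\le3n$, so $\tau\mu/|E|\ge(n-1)/402$.

For GSD, the upper bound follows from (5) and Lemma 1, since an update costs at most $|E|$. For the lower bound, take $\varepsilon=4/m$ in the second case. Then $w(A)/w(F)=\sqrt{3/4}<1$. ∎

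### 5.3 Inexact proxies

Traps also determine the price of using a fixed approximation to $\pi$ in GSD.

**Corollary 1.** *Let $c\ge1$, and use the fixed weights $\sqrt{\hat\pi_i}$, where $\hat\pi$ need not be normalized and $c^{-1}\pi_i\le\hat\pi_i\le c\pi_i$. On every irreducible reversible chain, $\tau\le2c^2n/\mu$ in unit cost. For each $n\ge11$, some chain with $\mu=1$ and some such $\hat\pi$ have $\tau\ge c^2(n-3)/8$.*

*Proof.* The run is $c^{-1}$-greedy for the weights $\sqrt{\pi_i}$, so (5) gives the upper bound. For the lower bound, take the triangle trap with $\varepsilon=4/(mc^2)$. Let $\hat\pi=\pi/c$ on $A$ and $\hat\pi=c\pi$ on $F$. Then $w(A)/w(F)=\sqrt{3/4}$, and Lemma 2 applies. ∎

The last assertion of [1, Lemma 5] states that such a proxy retains a fraction $c^{-1}$ of the optimal energy decrease. This would imply $\tau\le2cn/\mu$. The correct fraction is therefore $c^{-2}$.

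## 6 Conclusion and Further Research

On reversible chains, $1/2$ is the smallest exponent in $[0,1]$ with the optimal worst-case order $n/\mu$. The two earlier rescalings, with exponents $0$ and $1$, both fail to achieve this order. In edge cost, the degree correction of GSD-deg is the only power of the degree that makes the square-root rule uniformly competitive with power iteration.

Two questions remain. The constants in Theorem 1 are far from optimized, and we do not know whether $\alpha=1/2$ minimizes the worst-case constant within $[1/2,1)$. Also, Lemma 4 uses the symmetry of the Dirichlet form. It would be interesting to extend Theorem 1 to the nearly reversible chains of [1].

## Appendix

### A. The quadratic bound in Proposition 3

Let $\alpha=1$ and $T_0=\lceil n(n-1)/(32\delta)\rceil$. Take $\varepsilon$ small enough that also $\varepsilon\le1/n$ and $(1+2\varepsilon)^{T_0}\le3/2$. Below, "entries" are the positive numbers $\rho_t(1),\dots,\rho_t(n-1)$, whose maximum is $s_t$.

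An update at $i$ has size $\Delta_t\ge s_t/(1+\varepsilon)$. It leaves $P_{ii}\Delta_t$ at $i$, adds $\delta\Delta_t$ at $i+1$, and adds $\delta\varepsilon\Delta_t$ at $i-1$.

*The largest entry grows slowly.* Let $z_t$ be the least $z$ such that all entries are at most $z/(1-\delta)$, and all but at most one are at most $z$. Then $(1-\delta)s_t\le z_t\le s_t$.

Every unselected entry is at most $(1+\varepsilon)z_t$. This is clear if a largest entry is selected. Otherwise $\Delta_t\le z_t$, and so $s_t\le(1+\varepsilon)z_t$. After the update at $i$, we therefore have
$$\rho_{t+1}(i)\le z_t,\qquad\rho_{t+1}(i-1)\le(1+2\varepsilon)z_t,\qquad\rho_{t+1}(i+1)\le\frac{(1+\varepsilon)z_t}{1-\delta}.$$
Hence $z_{t+1}\le(1+2\varepsilon)z_t$, and
$$s_u\le2s_t\qquad\text{for }t\le u\le t+T_0.\tag{10}$$

*No entry becomes small early.* The updated entry retains $P_{ii}\Delta_t\ge s_t/2$, and the other entries do not decrease. Thus $s_{t+1}\ge s_t/2$, and every entry at time $t$ is at least $\frac12\min_{u\le t}s_u$.

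*Counting updates.* Let $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which the largest entry is at most $s_{t_j}/4$. These times are finite by Lemma 1. Each $s_{t_j}$ is the smallest value of $s_t$ so far, and $s_{t_{j+1}}\ge s_{t_j}/8$.

Put $\Phi_t=\sum_{i\ge1}(n-i)\rho_t(i)$ and $s=s_{t_j}$. All entries are at least $s/2$ at time $t_j$, and at most $s/4$ at time $t_{j+1}$. Between these times, $\Phi$ therefore drops by at least $sn(n-1)/8$. An update at $i$ lowers $\Phi$ by at most
$$\delta\Delta_t\big((n-i)(1+\varepsilon)-(n-i-1)\big)\le2\delta\Delta_t.$$
By (10), this is at most $4\delta s$ for each of the first $T_0$ updates after $t_j$. Hence $t_{j+1}-t_j\ge T_0$.

It follows that $s_t\ge8^{-j}$ for all $t\le jT_0$. Therefore
$$\tau\ge\frac{T_0}{\log8}\ge\frac{n(n-1)}{134\,\mu}.\qquad∎$$

### B. Traps with a large active set

**Lemma 5.** *Consider the chain (6) with $m=1$. Suppose that $W$ has no self-loops, that $\mu\ge\mu_0$ for some $\mu_0\in(0,1]$, and that $\varepsilon\le\mu_0/16$. Take a layered start with $\max h_0\le2\min h_0$, and weights that are constant on $A$ with $w(A)<w(F)$. Then both versions of the greedy rule need at least $\mu_0k/(48\varepsilon)$ updates per digit.*

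*Proof.* By Lemmas 1 and 2, the run is $\frac12$-greedy and updates only $A$. Put $y_t=r_{t,i_t}/M_t\in(0,1]$, so that $M_{t+1}=(1-\varepsilon y_t)M_t$.

Let $h_F$ be the value of $h$ at the single state of $F$. We have $\pi_F=\varepsilon k\pi_A$ and $M_t=\varepsilon\pi_A\sum_{i\in A}(h_F-h_t(i))$. Keeping only the edges between $A$ and $F$, Cauchy–Schwarz gives
$$\mathcal E(h_t)\ge\varepsilon\pi_A\sum_{i\in A}(h_F-h_t(i))^2\ge M_t^2/\pi_F,$$
with equality at $t=0$. Thus $X_t=\pi_F\mathcal E(h_t)/M_t^2$ satisfies $X_t\ge X_0=1$.

All residuals in $A$ lie in $[0,2y_tM_t]$ and sum to $M_t$. By (1),
$$\mu_0\mathcal E(h_t)\le\|\rho_t\|_2^2\le\frac{M_t^2}{\pi_F}(1+2\varepsilon ky_t).$$
By (3), the update lowers the energy by $\varepsilon ky_t^2M_t^2/\pi_F$. Since $-\log(1-\varepsilon y_t)\le\frac32\varepsilon y_t$, we obtain
$$\log\frac{X_{t+1}}{X_t}\le\varepsilon y_t\Big(3-\frac{\mu_0ky_t}{1+2\varepsilon ky_t}\Big)\le-\varepsilon y_t+\frac{32\varepsilon}{\mu_0k}.$$
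For the last inequality, note that the fraction in parentheses is at least $4$ when $ky_t\ge8/\mu_0$. Otherwise $4\varepsilon y_t\le32\varepsilon/(\mu_0k)$.

Summing over $t<T$ and using $X_T\ge X_0$ gives $\sum_{t<T}y_t\le32T/(\mu_0k)$. Hence $\log(M_0/M_T)\le48\varepsilon T/(\mu_0k)$. ∎
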